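# General viscosity approximation methods without quasi-nonexpansiveness, with applications to split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Viscosity methods for split equality problems usually give all the variables one step size, so that the underlying mapping is quasi-nonexpansive on the product space. This paper determines what happens when each variable chooses and changes its own step size within fixed bounds. We treat convex problems with finitely many variables, a viscosity operator that is a strongly monotone Lipschitz gradient, and nonincreasing parameters $\alpha_n\to0$. In finite dimensions, the iterates converge to the solution of the associated variational inequality for all data if and only if $\sum\alpha_n=\infty$. In Hilbert spaces, they converge strongly to it for all data if and only if

$$\sup_{m\le n}\ \frac{\alpha_m}{\alpha_n}\exp\Big(-\varepsilon\sum_{k=m}^{n-1}\alpha_k\Big)<\infty\quad\text{for every }\varepsilon>0.$$

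Thus $\alpha_n=1/(n+1)$ always works in finite dimensions, but can give unbounded iterates for a linear problem with two variables in $\ell^2$. Both convergence theorems hold for every method with the sufficient decrease and relative error properties, and neither needs an error bound. The finite-dimensional theorem rests on an inequality for arbitrary points in nested convex sets.

**MSC:** 47J25; 47H09; 90C25; 52A20

**Keywords:** Viscosity approximation methods; Split equality problems; Variational inequalities; Uncoordinated step sizes; Nested convex sets

## 1 Introduction

Let $H$ be a real Hilbert space. A mapping $T:H\to H$ is quasi-nonexpansive if it has fixed points and never increases the distance to any of them.

In [1], Moudafi selected a fixed point of a nonexpansive mapping $T$ by mixing it with a contraction $f$:

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .$$

He obtained strong convergence for parameters $\alpha_n\to0$ that satisfy

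$$\sum_{n=0}^\infty\alpha_n=\infty \tag{C1}$$

and $1/\alpha_{n+1}-1/\alpha_n\to0$. Maingé [2] showed that the last condition is unnecessary for averages of the identity and a demiclosed quasi-nonexpansive mapping; see also Tian and Jin [3].

In [4], Liu, Chen and Xiao studied the scheme

$$v_n=\beta_nx_n+(1-\beta_n)Tx_n,\qquad x_{n+1}=\alpha_nf(x_n)+(I-\alpha_n\mu F)v_n, \tag{1.1}$$

under hypotheses that make $\mu F-f$ strongly monotone and Lipschitz continuous. Suppose that $T$ is demiclosed and quasi-nonexpansive, $\alpha_n\to0$, (C1) holds and $\liminf\beta_n(1-\beta_n)>0$. (The statement in [4] has an upper limit here, but its proof uses the lower limit.) Then $x_n$ converges strongly to the point $p\in\Gamma=\operatorname{Fix}(T)$ such that

$$\langle(\mu F-f)p,\,x-p\rangle\ge0,\quad\forall x\in\Gamma. \tag{1.2}$$

Their main applications concern the split equality problems introduced by Moudafi [5]. For convex functions $g_i$ and bounded linear operators $A_i$, the split equality optimization problem is to find

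$$x_1\in\operatorname{argmin}g_1,\quad x_2\in\operatorname{argmin}g_2\quad\text{with}\quad A_1x_1=A_2x_2 .$$

The variables typically represent different players or different subdomains [6]. Yet the reduction to (1.1) requires them to use a common step size. If each acts on its own, one arrives at iterations such as

$$\begin{aligned}
x_{1,n+1}&=\operatorname{prox}_{\lambda_{1,n}g_1}\big(x_{1,n}-\lambda_{1,n}[A_1^*(A_1x_{1,n}-A_2x_{2,n})+\alpha_n(\mu F_1-f_1)x_{1,n}]\big),\\
x_{2,n+1}&=\operatorname{prox}_{\lambda_{2,n}g_2}\big(x_{2,n}-\lambda_{2,n}[A_2^*(A_2x_{2,n}-A_1x_{1,n})+\alpha_n(\mu F_2-f_2)x_{2,n}]\big).
\end{aligned}\tag{1.3}$$

The distance to a solution can now increase even when $\alpha_n=0$. *For which parameters does the viscosity term still select the solution of* (1.2)?

The closest results known to us concern the minimization of a convex function $h$ over the minimizers of a convex function $\Phi$. In finite dimensions, Cabot [7] and Solodov [8] proved selection theorems under (C1) for the proximal point and projected gradient methods. Attouch, Cabot, Frankel and Peypouquet [9] treated an alternating method with two variables and constant proximal parameters. These proofs compare successive distances to a solution in one fixed norm, and the variable metric form of that argument [10] restricts the total change of the norm.

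The two usual substitutes for such a comparison are also unavailable. A convex function on the plane can violate the Kurdyka–Łojasiewicz inequality [11], and the path of minimizers of $\Phi+\alpha\|\cdot\|^2$ can have infinite length [12].

In this paper we answer the question when $\mu F-f$ is a gradient and $\alpha_n$ decreases to zero. The answer depends on the dimension. Write $\Sigma_{m,n}=\sum_{k=m}^{n-1}\alpha_k$ and consider the condition

$$\sup_{m\le n}\ \frac{\alpha_m}{\alpha_n}\,e^{-\varepsilon\Sigma_{m,n}}<\infty\quad\text{for every }\varepsilon>0. \tag{C2}$$

Theorem 4.2 shows that (C1) is necessary and sufficient for convergence on all finite-dimensional problems, and that (C2) is necessary and sufficient in Hilbert spaces. It allows any finite number of variables, arbitrary step sizes within fixed standard bounds, and any order of updates within rounds of bounded length. Monotonicity of $\alpha_n$ cannot be omitted, even in the plane (Example 4.3).

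Sufficiency is proved for an abstract class of descent methods (Theorems 3.2 and 3.3). For bounded sequences in finite dimensions, the viscosity function may even be nonconvex, provided its critical values have empty interior. All our results use an underlying convex objective, so they do not cover arbitrary quasi-nonexpansive mappings.

## 2 Preliminaries

Throughout, $\Phi:H\to[0,\infty]$ is convex and lower semicontinuous, and $\Gamma=\{x:\Phi(x)=0\}$ is nonempty. A proper lower semicontinuous convex function with a minimizer takes this form after subtraction of a constant. We write $P_K$ for the metric projection onto a closed convex set $K$.

The function $h:H\to\mathbb R$ is locally Lipschitz, and $\partial h$ is its Clarke subdifferential. This is the usual subdifferential when $h$ is convex and the gradient when $h$ is $C^1$. It is bounded by the local Lipschitz constant and has closed graph. The solution set of the variational inequality is

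$$\Omega=\{p\in\Gamma:\ \text{some }v\in\partial h(p)\text{ satisfies }\langle v,x-p\rangle\ge0\text{ for all }x\in\Gamma\}.$$

For convex $h$ it equals $\operatorname{argmin}_\Gamma h$, and for strongly convex $h$ it is a single point.

Except in Example 4.3, **the sequence $\{\alpha_n\}$ is positive, nonincreasing and tends to zero.** We put $E_n=\Phi+\alpha_nh$.

**Definition 2.1** A sequence $\{x_n\}\subset\operatorname{dom}\Phi$ is a *descent sequence* if there are constants $a,b>0$, numbers $D_n\ge\|x_{n+1}-x_n\|$, and vectors $\xi_n\in\partial\Phi(x_{n+1})$, $v_n\in\partial h(x_{n+1})$ such that, for all $n$,

$$E_n(x_{n+1})+aD_n^2\le E_n(x_n), \tag{D1}$$

$$\|\xi_n+\alpha_nv_n\|\le bD_n. \tag{D2}$$

These are the sufficient decrease and relative error conditions of Attouch, Bolte and Svaiter [13], applied to the changing function $E_n$.

**Lemma 2.2** *Let $\{x_n\}$ be a descent sequence with $\inf_nh(x_n)>-\infty$. Then $\sum D_n^2<\infty$ and $\{\Phi(x_n)\}$ is bounded. Moreover, $\Phi(x_n)\to0$ if $h$ is convex, or if $H$ is finite-dimensional and $\{x_n\}$ is bounded.*

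*Proof* Add a constant to $h$ so that $h(x_n)\ge0$ for all $n$. Then

$$0\le E_{n+1}(x_{n+1})\le E_n(x_{n+1})\le E_n(x_n)-aD_n^2,$$

which gives the first assertions. Fix $p\in\Gamma$. If $h$ is convex, (D2) yields

$$E_n(x_{n+1})\le\alpha_nh(p)+bD_n\|x_{n+1}-p\|. \tag{2.1}$$

Square summability gives $\|x_{n+1}-p\|=O(\sqrt n)$ and $\liminf\sqrt nD_n=0$. Hence the nonincreasing sequence $E_n(x_n)$ tends to zero. In the bounded finite-dimensional case, $\xi_n\to0$ by (D2), and $\Phi(x_{n+1})\le\|\xi_n\|\|x_{n+1}-p\|$. □

**Lemma 2.3** *Let $H$ be finite-dimensional, $p\in\Gamma$ and $C\ge0$. Then, as $M\to\infty$,*

$$\sup\{\operatorname{dist}(x,\Gamma):\Phi(x)\le C,\ \|x-p\|\le M\}=o(M).$$

*In particular, $\{\Phi\le C\}$ is bounded if $\Gamma$ is bounded.*

*Proof* Let $\Phi(z_j)\le C$ and $\|z_j-p\|\le M_j\to\infty$. Passing to a subsequence, assume that $(z_j-p)/M_j\to e$. Convexity and lower semicontinuity give $\Phi(p+te)\le\liminf tC/M_j=0$ for every $t\ge0$. Therefore $\operatorname{dist}(z_j,\Gamma)\le\|z_j-p-M_je\|=o(M_j)$. □

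The following inequality takes the place of quasi-nonexpansiveness. It assumes nothing about the lengths or directions of the steps.

**Proposition 2.4** *For every $d\ge1$ and $c>0$ there is $L=L(d,c)$ with the following property. If $K_0\supset\dots\supset K_N\supset S\ne\emptyset$ are closed convex subsets of $\mathbb R^d$ and $x_k\in K_k$, then*

$$\sum_{k<N}\operatorname{dist}(x_k,K_{k+1})\le c\sum_{k<N}\|x_{k+1}-x_k\|+L\max_{k<N}\operatorname{dist}(x_k,S). \tag{2.2}$$

The inequality is trivial for $c=1$. It is false for $c=0$, because the successive Hausdorff distances of nested compact convex sets in the plane need not be summable [11].

The proof borrows three ideas. Pointed cones and finite nets of directions come from the theory of self-contracted curves [14, 15]. Induction on the dimension is used for such curves in [16]. The notion of a leader is that of F. Riesz's combinatorial lemma.

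We need an approximate configuration that survives projection. An *$\varepsilon$-path* in a Euclidean space consists of points $x_0,\dots,x_N$, times $t_0<\dots<t_N$, and, for $k<N$, numbers $\gamma_k\ge0$ and vectors $\nu_k$. We require $N\ge1$, $\|\nu_k\|\le1$, $\|x_{k+1}-x_k\|\le t_{k+1}-t_k$ and

$$\langle\nu_k,x_k-x_j\rangle\ge\gamma_k-\varepsilon(t_j-t_k),\quad k<j\le N. \tag{2.3}$$

A point $y$ is an *$\varepsilon$-anchor* if

$$\langle\nu_k,x_k-y\rangle\ge\gamma_k-\varepsilon(t_N-t_0),\quad k<N. \tag{2.4}$$

An index $i<N$ is a *$c$-leader* if $\sum_{k=i}^{j-1}\gamma_k>c(t_j-t_i)$ for all $j\in(i,N]$.

If $\mathcal I$ is the set of $c$-leaders, then

$$\sum_{k<j}\gamma_k\le c(t_j-t_0)+\sum_{i\in\mathcal I,\ i<j}\gamma_i\quad\text{for }j\in\mathcal I\cup\{N\}. \tag{2.5}$$

Indeed, put $V_k=\sum_{l<k}\gamma_l-c(t_k-t_0)$. The first element $k'\ge k$ of $\mathcal I\cup\{N\}$ is the last minimizer of $V$ on $[k,N]$, so $V_{k'}\le V_k$. Together with $V_0=0$ and $V_{i+1}\le V_i+\gamma_i$, this proves (2.5).

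The induction concerns the following statement.

> $\mathcal P(d)$: For every $c>0$ there is $\varepsilon>0$ such that no $\varepsilon$-path in $\mathbb R^d$ has both $0$ as a $c$-leader and $x_0$ as an $\varepsilon$-anchor.

**Lemma 2.5** *Assume $\mathcal P(d-1)$ and let $c>0$. There is $\delta\in(0,1)$ with the following property. Let $i$ be a $c$-leader of a $\delta$-path in $\mathbb R^d$. Let $Y_i$ be the set of points $y$ such that $0<\|y-x_i\|\le t_N-t_i$ and*

$$\langle\nu_k,x_k-y\rangle\ge\gamma_k-\delta\|y-x_i\|\quad\text{whenever }0\le t_k-t_i<\|y-x_i\|.$$

*Then some unit vector $u$ satisfies $\langle u,x_i-y\rangle\ge\delta\|x_i-y\|$ for all $y\in Y_i$.*

*Proof* Take $\varepsilon\le1$ from $\mathcal P(d-1)$, and set

$$\kappa=\frac{\varepsilon}{2d+3},\qquad\theta=\frac{\kappa^2}{d+3},\qquad\delta=\theta^{d+3}.$$

We may assume that $i=0$, $x_0=0$ and $t_0=0$. Suppose that the conclusion fails. By separation and Carathéodory's theorem, there are $y_0,\dots,y_d\in Y_0$ and convex weights $\omega_l$ such that the vectors $e_l=y_l/\|y_l\|$ satisfy $\|\sum\omega_le_l\|<\delta$. Number them so that $\omega_0\ge1/(d+1)$.

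One of the intervals $(\theta^{j+1},\theta^j]$, $1\le j\le d+2$, contains no weight. Let $\tau$ be its right endpoint, and put $J=\{l:\omega_l>\tau\}$ and $z=\sum_{l\in J}\omega_le_l$. Then $0\in J$ and

$$\|z\|+\delta\le2\delta+(d+1)\theta\tau\le\kappa^2\tau. \tag{2.6}$$

Let $\rho=\min_{l\in J}\|y_l\|\le t_N$, and let $n$ be the first index with $t_n\ge\kappa\rho$. For $k<n$ put $s_k=\langle\nu_k,x_k\rangle-\gamma_k$. Then $s_k\le t_k<\kappa\rho$, and the definition of $Y_0$ gives

$$\langle\nu_k,e_l\rangle\le\frac{s_k}{\|y_l\|}+\delta\le\kappa+\delta,\quad l\in J. \tag{2.7}$$

It follows that $\omega_0\langle\nu_k,e_0\rangle\ge-\|z\|-\kappa-\delta\ge-2\kappa$. Hence

$$|\langle\nu_k,e_0\rangle|\le2(d+1)\kappa. \tag{2.8}$$

If $s_k<0$, the first inequality in (2.7) also gives $-\|z\|\le\langle\nu_k,z\rangle\le\tau s_k/\rho+\delta$. So, by (2.6), in all cases

$$s_k\ge-\kappa^2\rho\ge-\kappa t_n. \tag{2.9}$$

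Now project $x_0,\dots,x_n$ and $\nu_0,\dots,\nu_{n-1}$ onto $e_0^\perp$, keeping the times and the numbers $\gamma_k$. By (2.8), each product $\langle\nu_k,x_k-x_j\rangle$ changes by at most $2(d+1)\kappa|t_j-t_k|$. We obtain an $\varepsilon$-path in dimension $d-1$, whose initial point is an $\varepsilon$-anchor by (2.9). The index $0$ is still a $c$-leader, contrary to $\mathcal P(d-1)$. □

**Lemma 2.6** *Assume $\mathcal P(d-1)$, let $c$ and $\delta$ be as in Lemma 2.5, and let $W$ be the cardinality of a finite $\delta/2$-net in the unit sphere of $\mathbb R^d$. Consider a $\sigma^2$-path in $\mathbb R^d$, where $0\le\sigma\le\delta$, and a nonempty closed convex set $S$ of $\sigma^2$-anchors. Put $\ell=t_N-t_0$, and call a $c$-leader $i$ early if*

$$\operatorname{dist}(x_i,S)+\sigma^2\ell\le\delta(t_N-t_i).$$

*Then any set of early leaders can be divided into at most $W$ classes such that each class $\mathcal C$ satisfies*

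$$\sum_{i\in\mathcal C}\gamma_i\le\frac2\delta\big(\operatorname{dist}(x_{\min\mathcal C},S)+6\sigma\ell\big).$$

*Proof* Let $i$ be an early leader. Lemma 2.5 provides a vector $w_i$ in the net such that

$$\langle w_i,x_i-y\rangle\ge\tfrac\delta2\|x_i-y\| \tag{2.10}$$

for all $y\in Y_i$. Let $(y,\Theta)$ be either $(x_j,t_j-t_i)$ with $j>i$, or $(y,\ell)$ with $y\in S$. We claim that

$$\langle w_i,x_i-y\rangle\ge\tfrac\delta2\gamma_i-3\sigma\Theta. \tag{2.11}$$

By (2.3) or (2.4), $\|x_i-y\|\ge\gamma_i-\sigma^2\Theta$. If $\|x_i-y\|\le\sigma\Theta$, then $\gamma_i\le2\sigma\Theta$ and (2.11) is immediate. Otherwise $\sigma^2\Theta\le\delta\|x_i-y\|$, and it suffices to prove (2.10) for $y$. There are three cases.

- If $y=x_j$, then $\|y-x_i\|\le t_j-t_i$. Thus $t_k-t_i<\|y-x_i\|$ forces $k<j$, and $y\in Y_i$ by (2.3).
- If $y\in S$ and $\|y-x_i\|\le t_N-t_i$, then $y\in Y_i$ by (2.4).
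- If $y\in S$ is farther away, take $y'\in[x_i,y]$ with $\|y'-x_i\|=t_N-t_i$. Convexity gives $\operatorname{dist}(y',S)\le\operatorname{dist}(x_i,S)$. Since $i$ is early, (2.4) shows that $y'\in Y_i$. Then (2.10) holds for $y$ by homogeneity.

This proves the claim. Group the leaders according to $w_i$. In a class $i_1<\dots<i_q$, apply (2.11) at $i_s$ with $y=x_{i_{s+1}}$ for $s<q$, and at $i_q$ with $y=P_Sx_{i_1}$. The left sides telescope to at most $\operatorname{dist}(x_{i_1},S)$, and the numbers $\Theta$ add up to at most $2\ell$. □

**Lemma 2.7** *$\mathcal P(d)$ holds for every $d\ge0$.*

*Proof* In dimension zero, (2.3) gives $\gamma_0\le\varepsilon(t_1-t_0)$, so $\varepsilon=c$ works.

Assume $\mathcal P(d-1)$. Given $c$, take $\delta$ and $W$ for the constant $c/2$, and let $0<\sigma\le\delta/4$. Suppose that a $\sigma^2$-path has $0$ as a $c$-leader and $x_0$ as a $\sigma^2$-anchor. Rescale it so that $t_0=0$ and $t_N=1$. Let $\mathcal I$ be its set of $c/2$-leaders. Since $0$ is a $c$-leader, (2.5) gives

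$$\frac c2t_j\le\sum_{i\in\mathcal I,\ i<j}\gamma_i,\quad j\in\mathcal I\cup\{N\}. \tag{2.12}$$

Let $j^*$ be the first element of $\mathcal I\cup\{N\}$ with $t_{j^*}>\delta/4$. All elements of $\mathcal I$ before $j^*$ are early for $S=\{x_0\}$, because $\|x_i-x_0\|\le t_i\le\delta/4$. Divide them as in Lemma 2.6. Let $j_1<\dots<j_q$ be the first elements of the classes, so that $q\le W$, and put $j_{q+1}=j^*$.

By (2.12) and Lemma 2.6, the numbers $B_s=t_{j_s}+6\sigma$ satisfy

$$B_s\le6\sigma+\frac4{c\delta}\sum_{l<s}B_l,\quad1\le s\le q+1.$$

Therefore $\delta/4<B_{q+1}\le6\sigma(1+4/(c\delta))^W$. This is impossible for small $\sigma$, so $\mathcal P(d)$ holds with $\varepsilon=\sigma^2$. □

*Proof of Proposition 2.4* If $x_k=x_{k+1}$, deleting $x_k$ and $K_k$ does not decrease the left side of (2.2) or increase the right side. So we may assume that consecutive points differ.

Let $t_k$ be the arc length along the polygonal line, and let $\gamma_k=\operatorname{dist}(x_k,K_{k+1})$. Put $\nu_k=(x_k-P_{K_{k+1}}x_k)/\gamma_k$, or $\nu_k=0$ if $\gamma_k=0$. This is a $0$-path, every point of $S$ is a $0$-anchor, and $\gamma_k\le t_{k+1}-t_k$.

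Let $\rho=\max_{k<N}\operatorname{dist}(x_k,S)$. By Lemma 2.7 we may apply Lemma 2.6 with $\sigma=0$. The sum of $\gamma_i$ over the early $c$-leaders is then at most $2W\rho/\delta$. Every other leader satisfies $t_N-t_i<\rho/\delta$, so together they contribute at most $\rho/\delta$. Now (2.5) gives (2.2) with $L=(2W+1)/\delta$. □

## 3 General viscosity approximation methods for descent sequences

Condition (D1) allows $h$ to increase whenever $\Phi$ decreases. We first show that in finite dimensions these increases cannot accumulate near $\Gamma$, as long as the steps have size at least of order $\alpha_k$.

**Lemma 3.1** *Let $\{x_k\}$ be a descent sequence in $\mathbb R^d$, let $\kappa,M>0$, and let $1\le n<m$. Suppose that*

$$\|v_k\|\le M\quad\text{and}\quad D_k\ge\kappa M\alpha_k\qquad(n-1\le k<m),$$

*and that $h(x_{k+1})-h(x_k)\le MD_k$ for $n\le k<m$. Then*

$$\frac{h(x_m)-h(x_n)}M\le-\frac{a\kappa}8\sum_{k=n}^{m-1}D_k+L_1\Big(D_{n-1}+\max_{n\le k<m}\operatorname{dist}(x_k,\Gamma)\Big),$$

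*where $L_1$ depends only on $d,a,b,\kappa$.*

*Proof* Replacing $h$ by $h/M$ and $\alpha_k$ by $M\alpha_k$, we may assume that $M=1$. Then $\|\xi_k\|\le b'D_k$ for $n-1\le k<m$, where $b'=b+1/\kappa$. Put

$$\phi_k=\Phi(x_k),\qquad K_k=\Big\{x:\Phi(x)\le\max_{k\le l\le m}\phi_l\Big\},\qquad\gamma_k=\operatorname{dist}(x_k,K_{k+1}).$$

Fix $s\in[n,m)$, and let $j$ maximize $\phi$ on $(s,m]$. Then $K_{s+1}=\{\Phi\le\phi_j\}$, and the subgradient inequality at $x_s$ gives

$$\phi_s-\phi_j\le b'D_{s-1}\gamma_s. \tag{3.1}$$

For $s\le i\le j$, divide (D1) by $\alpha_k$ and sum by parts:

$$\begin{aligned}
h(x_j)-h(x_i)+a\sum_{k=i}^{j-1}\frac{D_k^2}{\alpha_k}
&\le\frac{\phi_i-\phi_j}{\alpha_i}+\sum_{k=i+1}^{j-1}(\phi_k-\phi_j)\Big(\frac1{\alpha_k}-\frac1{\alpha_{k-1}}\Big)\\
&\le\frac{\phi_i-\phi_j}{\alpha_i}.
\end{aligned}\tag{3.2}$$

The last step uses the monotonicity of $\alpha_k$.

*Case 1:* $b'D_{s-1}\gamma_s\le aD_s^2/2$. Use (3.1) and (3.2) with $i=s$. Since $D_k^2/\alpha_k\ge\kappa D_k$, we get

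$$h(x_j)-h(x_s)\le-\frac{a\kappa}2\sum_{k=s}^{j-1}D_k.$$

*Case 2:* $D_s^2<(2b'/a)D_{s-1}\gamma_s$. The right side of (3.2) is nonpositive for $i=s+1$. Adding $h(x_{s+1})-h(x_s)\le D_s$, we get

$$h(x_j)-h(x_s)\le-a\kappa\sum_{k=s}^{j-1}D_k+(1+a\kappa)D_s.$$

By the arithmetic–geometric mean inequality, $(1+a\kappa)D_s\le\frac{a\kappa}4D_{s-1}+C\gamma_s$, where $C=2b'(1+a\kappa)^2/(a^2\kappa)$.

In both cases,

$$h(x_j)-h(x_s)\le-\frac{a\kappa}2\sum_{k=s}^{j-1}D_k+\frac{a\kappa}4D_{s-1}+C\gamma_s.$$

Start with $s=n$, replace $s$ by $j$, and repeat until $m$ is reached. Summation gives

$$h(x_m)-h(x_n)\le-\frac{a\kappa}4\sum_{k=n}^{m-1}D_k+\frac{a\kappa}4D_{n-1}+C\sum_{k=n}^{m-1}\gamma_k.$$

Apply Proposition 2.4 with $S=\Gamma$ and $c=a\kappa/(8C)$. □

**Theorem 3.2** *Let $H$ be finite-dimensional, let* (C1) *hold, and let $\{x_n\}$ be a descent sequence.*

(i) *If $\{x_n\}$ is bounded and $h(\Omega)$ has empty interior, then $\{h(x_n)\}$ converges and $\operatorname{dist}(x_n,\Omega)\to0$.*

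(ii) *If $h$ is strongly convex and has a Lipschitz gradient, then $x_n$ converges to the unique $p\in\Gamma$ such that $\langle\nabla h(p),x-p\rangle\ge0$ for all $x\in\Gamma$.*

In (i), boundedness is automatic if $\Gamma$ is bounded and $h$ is bounded below, by Lemmas 2.2 and 2.3. The condition on $h(\Omega)$ is automatic if $h$ is convex.

*Proof* In Steps 1–3 we work under the hypotheses of (i). Let $X$ be a closed ball containing the sequence, and let $M>0$ be a Lipschitz constant of $h$ on a neighbourhood of $X$. Lemma 2.2 gives $D_n\to0$ and $\operatorname{dist}(x_n,\Gamma)\to0$. The set $\Omega$ is closed.

*Step 1. An estimate away from $\Omega$.* Let $U$ be a closed set disjoint from $\Omega$. We claim that there is $\kappa>0$ such that

$$D_k\ge\kappa M\alpha_k\quad\text{for all large $k$ with }x_{k+1}\in U. \tag{3.3}$$

Otherwise, along a subsequence, $D_k/\alpha_k\to0$, $x_{k+1}\to z\in U\cap\Gamma$ and $v_k\to v\in\partial h(z)$. For $y\in\Gamma$ we have $\langle\xi_k,x_{k+1}-y\rangle\ge0$, so (D2) gives

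$$\langle v_k,x_{k+1}-y\rangle\le b\frac{D_k}{\alpha_k}\|x_{k+1}-y\|\to0.$$

Thus $z\in\Omega$, a contradiction.

By (3.3) and Lemma 3.1, there are $c_U>0$ and numbers $\eta_n\to0$ such that, for large $n$,

$$h(x_m)-h(x_n)\le-c_U\sum_{k=n}^{m-1}D_k+\eta_n\quad\text{whenever }x_n,\dots,x_m\in U. \tag{3.4}$$

*Step 2. $\{h(x_n)\}$ converges.* Suppose not. The compact set $h(\Omega\cap X)$ has empty interior, so it misses some interval $[s,t]$ with

$$\liminf h(x_n)<s<t<\limsup h(x_n).$$

Take $U=X\cap h^{-1}([s,t])$. The increments of $h(x_n)$ tend to zero. Hence there are arbitrarily late runs $x_n,\dots,x_m\in U$ with $h(x_m)-h(x_n)\ge(t-s)/2$. This contradicts (3.4).

*Step 3. Every cluster point lies in $\Omega$.* Suppose that $z\notin\Omega$ is a cluster point. Let $U$ be a closed ball with centre $z$ and radius $3\rho$ that misses $\Omega$. The sequence cannot eventually stay in $U$, since (3.3), (3.4) and (C1) would give $h(x_m)\to-\infty$. So there are arbitrarily late runs in $U$ with $\|x_m-x_n\|\ge\rho$. On these runs, $h(x_m)-h(x_n)\le-c_U\rho+\eta_n$, contrary to Step 2. This proves (i).

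*Step 4. Under the hypotheses of* (ii), *the sequence is bounded.* Normalize $h(p)=0$. There is $C_0>0$ such that, for every $R\ge1$,

$$h(x)\le4R^2\quad\Longrightarrow\quad\|x-p\|\le C_0R\ \text{ and }\ \|\nabla h(x)\|\le C_0R.$$

Suppose that $\{x_n\}$ is unbounded, so that $\sup h(x_n)=\infty$. For large $R$, let $m+1$ be the first index at which $h>4R^2$, and let $n-1$ be the last earlier index at which $h<R^2$. The numbers $D_k$ are bounded by Lemma 2.2, so $h(x_{k+1})-h(x_k)=O(R)$ uniformly for $k\le m$. For large $R$ we therefore have

$$n<m,\qquad h(x_m)-h(x_n)\ge2R^2,\qquad R^2\le h(x_k)\le4R^2\quad(n\le k\le m).$$

Put $M=C_0R$. By (2.1), $\alpha_kR^2\le bD_kM$ for $n-1\le k<m$. Thus Lemma 3.1 applies with $\kappa=1/(bC_0^2)$, which is independent of $R$. Together with Lemmas 2.2 and 2.3, it gives

$$2R^2\le ML_1\Big(D_{n-1}+\max_{n\le k<m}\operatorname{dist}(x_k,\Gamma)\Big)=o(R^2).$$

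This is impossible. Now (ii) follows from (i). □

The constant in Proposition 2.4 depends on the dimension. In a general Hilbert space we use instead an estimate of the kind familiar from iterative regularization [17].

**Theorem 3.3** *Let $H$ be a real Hilbert space, let $h$ be strongly convex, and let* (C2) *hold. Then every descent sequence converges strongly to the unique point $p\in\Omega$.*

*Proof* Normalize $h(p)=0$, and let $\eta>0$ be a modulus of strong convexity. By Lemma 2.2, all weak cluster points lie in $\Gamma$. The set $\{h\le0\}$ is bounded and $h$ is weakly lower semicontinuous, so

$$\omega_n:=\max\{-h(x_{n+1}),0\}\to0.$$

Strong convexity and (D2) give

$$E_n(x_{n+1})\le bD_n\|x_{n+1}-p\|-\frac{\eta\alpha_n}2\|x_{n+1}-p\|^2\le\frac{b^2D_n^2}{2\eta\alpha_n}.$$

By (D1), $(1+\kappa\alpha_n)E_n(x_{n+1})\le E_n(x_n)$, where $\kappa=2a\eta/b^2$. Put $u_n=\max\{E_n(x_n),0\}$ and $2\varepsilon=\kappa/(1+\kappa\alpha_0)$. Then

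$$u_{n+1}\le e^{-2\varepsilon\alpha_n}u_n+\omega_n(\alpha_n-\alpha_{n+1}). \tag{3.5}$$

By (C2), there is $C$ such that $e^{-2\varepsilon\Sigma_{k+1,n}}\le C(\alpha_n/\alpha_k)^2$ for all $k<n$. Also $(\alpha_k-\alpha_{k+1})/\alpha_k^2\le1/\alpha_{k+1}-1/\alpha_k$. Iterating (3.5), we find

$$h(x_n)\le\frac{u_n}{\alpha_n}\le C\alpha_n\Big[\frac{u_0}{\alpha_0^2}+\sum_{k<n}\omega_k\Big(\frac1{\alpha_{k+1}}-\frac1{\alpha_k}\Big)\Big].$$

The right side tends to zero because $\omega_k\to0$. Hence $\{x_n\}$ is bounded and its only weak cluster point is $p$. Finally, for $v\in\partial h(p)$,

$$\frac\eta2\|x_n-p\|^2\le h(x_n)-\langle v,x_n-p\rangle,$$

and strong convergence follows. □

**Remark 3.4** Condition (C2) implies (C1), since $\alpha_0/\alpha_n\to\infty$. It follows from Moudafi's condition, because

$$\log(\alpha_k/\alpha_{k+1})\le\alpha_k(1/\alpha_{k+1}-1/\alpha_k).$$

Unlike that condition, it is unaffected by factors bounded above and away from zero. It holds for $\alpha_n=(n+1)^{-s}$ with $0<s<1$, and for $\alpha_n=\log(n+3)/(n+3)$. It fails whenever $\alpha_n=O(1/n)$.

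## 4 Split equality problems

The data in this section are as follows.

1. $H_0,H_1,\dots,H_r$ are real Hilbert spaces and $H=H_1\times\dots\times H_r$. The operators $A_i:H_i\to H_0$ are bounded and linear, and $Gx=\sum_iA_ix_i$. For $J\subset\{1,\dots,r\}$, $G_J$ is the restriction of $G$ to the variables in $J$.
2. Each $g_i$ is proper, convex and lower semicontinuous on $H_i$. The function $\sum_ig_i(x_i)+\frac12\|Gx\|^2$ attains its minimum, and $\Phi$ is this function minus its minimum.
3. The viscosity operator $\mu F-f$ is strongly monotone, is $\Lambda$-Lipschitz, and equals $\nabla h$. The solution of (1.2) is denoted by $p$.

If there are points $x_i\in\operatorname{argmin}g_i$ with $Gx=0$, then $\Gamma$ is exactly the solution set of this split equality problem. Indicator functions $g_i$ give the feasibility problem. The choice $\nabla h(x)=x-u$ gives $p=P_\Gamma u$.

**Algorithm** Fix $\varepsilon_0>0$ and an integer $s_0\ge1$, and take any $x_0\in H$. The point $x_{n+1}$ is obtained from $x_n$ by at most $s_0$ moves. A move from $z$ uses a nonempty set $J$ of variables, leaves the others unchanged, and sets

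$$z_i^+=\operatorname{prox}_{\lambda_ig_i}\big(z_i-\lambda_i[A_i^*Gz+\alpha_n\nabla_ih(z)]\big),\quad i\in J, \tag{4.1}$$

where

$$\lambda_i\ge\varepsilon_0,\qquad\frac1{\lambda_i}\ge\frac12\|G_J\|^2+\varepsilon_0. \tag{4.2}$$

Every variable takes part in at least one move between $x_n$ and $x_{n+1}$. Subject to these rules, the sets $J$ and the step sizes may change arbitrarily from move to move.

After a change of sign of $A_2$, iteration (1.3) is the case $r=2$, $s_0=1$. Alternating and cyclic methods are also included.

**Lemma 4.1** *Apart from finitely many terms, every sequence generated by the algorithm is a descent sequence.*

*Proof* Let $q_n=\frac12\|G\cdot\|^2+\alpha_nh$. Formula (4.1) says that

$$\frac{z_i-z_i^+}{\lambda_i}-\nabla_iq_n(z)\in\partial g_i(z_i^+),\quad i\in J. \tag{4.3}$$

In particular, $x_n\in\operatorname{dom}\Phi$ for $n\ge1$. Add the corresponding subgradient inequalities to

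$$q_n(z^+)\le q_n(z)+\langle\nabla q_n(z),z^+-z\rangle+\tfrac12(\|G_J\|^2+\alpha_n\Lambda)\|z^+-z\|^2.$$

By (4.2), each move lowers $E_n$ by at least $\frac{\varepsilon_0}2\|z^+-z\|^2$ once $\alpha_n\Lambda\le\varepsilon_0$. Let $D_n$ be the total length of the moves from $x_n$ to $x_{n+1}$. Then (D1) holds with $a=\varepsilon_0/(2s_0)$.

Next, add $\nabla_iq_n(x_{n+1})$ to (4.3) at the last move of variable $i$. The resulting vector has norm at most $(1/\varepsilon_0+\|G\|^2+\alpha_0\Lambda)D_n$. These $r$ vectors are the components of an element of $\partial\Phi(x_{n+1})+\alpha_n\nabla h(x_{n+1})$, which proves (D2). □

**Theorem 4.2** *Let $\{\alpha_n\}$ be positive and nonincreasing, with limit zero.*

(i) *Every run of the algorithm, for all finite-dimensional data satisfying* 1–3, *converges to $p$ if and only if* (C1) *holds.*

(ii) *Every run of the algorithm, for all Hilbert space data satisfying* 1–3, *converges strongly to $p$ if and only if* (C2) *holds.*

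(iii) *If* (C1) *holds and* (C2) *fails, then some run is unbounded. One can take $r=2$, $s_0=1$, separable spaces, $g_1=g_2=0$, $\nabla h(x)=x-u$, and step sizes with only two values.*

*Proof* Conditions (C1) and (C2) do not depend on finitely many terms. So sufficiency follows from Lemma 4.1 and Theorems 3.2 and 3.3.

If (C1) fails, take $G=0$, $g_i=0$, $\nabla h(x)=x$, and a common step size $\lambda<1/\alpha_0$. For $x_0\neq0$, the points $x_n=x_0\prod_{k<n}(1-\lambda\alpha_k)$ do not tend to $p=0$.

It remains to prove (iii). The two variables will take turns passing a value to coordinates of larger and larger weight.

*Step 1. The time intervals.* Choose $\varepsilon\in(0,1]$ for which (C2) fails. Then

$$\rho=\frac{\alpha_m}{\alpha_n}e^{-\varepsilon\Sigma_{m,n}}$$

can be made arbitrarily large with $m<n$ and $m$ arbitrarily large. Fix

$$Q=2^{10},\qquad\lambda=\min\{\varepsilon/20,\ 1/(4\alpha_0)\}.$$

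Given such a pair $m,n$, let $t_0$ be the largest index with $\Sigma_{t_0,m}\ge1$. By (C1), $t_0\to\infty$ as $m\to\infty$, so we may assume that $\alpha_{t_0}\le1$. Put $T=m-t_0$ and $N=n+\lceil1/\alpha_n\rceil$. Then

$$T\alpha_m\le\Sigma_{t_0,m}\le2,\qquad\Sigma_{t_0,N}\le\Sigma_{m,n}+4. \tag{4.4}$$

Define $t_{k+1}=t_k+Q^kT$, so that $t_1=m$. Let $R$ be the largest integer with $t_{R+1}\le N$. Since $1/\alpha_n<t_{R+2}-t_1\le2Q^{R+1}T$, we have

$$2^{R+1}\ge\Big(\frac{\alpha_m}{4\alpha_n}\Big)^{1/10}. \tag{4.5}$$

*Step 2. A finite chain.* Give $\mathbb R^{R+1}$ the norm $\|y\|^2=\sum_{k=0}^RQ^ky_k^2$. The even coordinates form the first variable, and the odd coordinates form the second. For $\tau>0$, define

$$Gy=(8\lambda T)^{-1/2}(y_k-y_{k-1})_{k=1}^R,\qquad u=(\tau,0,\dots,0),$$

where the range of $G$ has the standard Euclidean norm. Then $\|G\|^2\le1/(2\lambda)$ and $\|u\|=\tau$. The step sizes $\lambda$ and $\lambda/Q$ satisfy (4.2) with $\varepsilon_0=\lambda/Q$.

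Let $\lambda_k(t)$ be the step size at time $t$ of the variable containing coordinate $k$. The algorithm reads

$$y_k(t+1)=y_k(t)+\frac{\lambda_k(t)}{8\lambda Q^kT}\sum_{\substack{0\le l\le R\\|l-k|=1}}\big(y_l(t)-y_k(t)\big)+\lambda_k(t)\alpha_t\big(u_k-y_k(t)\big). \tag{4.6}$$

After collecting terms, all coefficients on the right are nonnegative. Starting from $y(0)=0$, all coordinates thus stay nonnegative, whichever of the two step sizes are used.

For $0\le k\le R$, call $[t_k,t_{k+1})$ stage $k$. During this stage, let the variable containing coordinate $k$ use $\lambda$, and let the other use $\lambda/Q$.

*Step 3. Growth along the chain.* For $t$ in stage $k$, put

$$\pi_t=1-\frac1{4Q^kT}-\lambda\alpha_t\in[\tfrac12,1].$$

Let $\Pi_k$ be the product of these numbers over the stage. Since $1-s\ge e^{-2s}$ on $[0,\frac12]$,

$$\Pi_k\ge\tfrac12\exp(-2\lambda\Sigma_{t_k,t_{k+1}}).$$

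In stage $0$, (4.6) gives $y_0(t+1)\ge\pi_ty_0(t)+\lambda\alpha_t\tau$. As $\Sigma_{t_0,t_1}\ge1$, it follows that $y_0(t_1)\ge\lambda\tau\Pi_0$.

In stage $k\ge1$, put $z(t)=\min_{l<k}y_l(t)$. The coefficient of $y_k$ in the equation for $y_{k-1}$ is $1/(8Q^kT)$, and so is the coefficient of $y_{k-1}$ in the equation for $y_k$. Hence

$$z(t+1)\ge\pi_tz(t),\qquad y_k(t+1)\ge\pi_ty_k(t)+\frac{z(t)}{8Q^kT}.$$

The stage has $Q^kT$ steps, so

$$\min_{l\le k}y_l(t_{k+1})\ge\frac{\Pi_k}8\min_{l<k}y_l(t_k).$$

Multiply these estimates and use (4.4), (4.5) and $\lambda\le\varepsilon/20$:

$$\|y(t_{R+1})\|\ge32^R\,y_R(t_{R+1})\ge\frac{\lambda\tau}2\,2^Re^{-2\lambda(\Sigma_{m,n}+4)}\ge\frac{\lambda\tau}8\rho^{1/10}. \tag{4.7}$$

*Step 4. The direct sum.* For $j=1,2,\dots$, choose pairs $m,n$ whose intervals $[t_0,N]$ are disjoint and whose ratios satisfy $\rho_j\ge4^{10j}$. Take the Hilbert sum of the corresponding chains, with $\tau_j=2^{-j}$. The resulting vector $u$ has finite norm, and the resulting operator satisfies $\|G\|^2\le1/(2\lambda)$.

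Use the prescribed step sizes during the stages of each chain, and use $\lambda$ at all other times. The chains evolve separately, and (4.7) holds whichever of the two step sizes were used earlier. Starting from $x_0=0$, we get $\sup_n\|x_n\|\ge\lambda2^j/8$ for every $j$. □

For (1.1), the parameters $\alpha_n$ need not be monotone. With uncoordinated step sizes, that freedom is lost already in the plane.

**Example 4.3** Take $H=\mathbb R\times\mathbb R$, $Gx=x_1-x_2$, $g_1=g_2=0$ and $\nabla h(x)=x-(1,-1)$, so that $p=0$. Update both variables simultaneously, with

$$\lambda_{1,n}=\frac12+\frac{(-1)^n}4,\qquad\lambda_{2,n}=1-\lambda_{1,n},\qquad\alpha_n=\frac{2+(-1)^n}{n+4}.$$

Then (4.2) and (C1) hold, and $\alpha_n\to0$. Suppose that $x_n\to0$. Put $d_n=x_{1,n}-x_{2,n}$ and $s_n=x_{1,n}+x_{2,n}$. The iteration gives $d_{n+1}=\alpha_n+o(1/n)$ and

$$s_{n+1}-s_n=\frac{(-1)^n}2(\alpha_n-d_n)+o(1/n)=\frac{1+o(1)}n.$$

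Thus $s_n\to\infty$, a contradiction. So the method does not converge to $p$ from any starting point.

## 5 Applications

### 5.1 Variable metric methods for hierarchical minimization

Let $\Phi=q+g$, where $q$ is convex with an $L_q$-Lipschitz gradient and $g$ is proper, convex and lower semicontinuous. Let $h$ be strongly convex with a Lipschitz gradient. Consider

$$x_{n+1}=\operatorname*{argmin}_y\Big\{g(y)+\langle\nabla q(x_n)+\alpha_n\nabla h(x_n),y\rangle+\tfrac12\langle M_n(y-x_n),y-x_n\rangle\Big\}. \tag{5.1}$$

**Theorem 5.1** *Let the operators $M_n$ be self-adjoint, with $(L_q/2+\varepsilon_0)I\le M_n\le\varepsilon_0^{-1}I$ for some $\varepsilon_0>0$. Suppose that* (C2) *holds, or that $H$ is finite-dimensional and* (C1) *holds. Then the sequence* (5.1) *converges strongly to the minimizer of $h$ on $\Gamma$.*

*Proof* We have $M_n(x_n-x_{n+1})-\nabla q(x_n)-\alpha_n\nabla h(x_n)\in\partial g(x_{n+1})$. The computation in Lemma 4.1 gives (D1) and (D2) for large $n$, with $D_n=\|x_{n+1}-x_n\|$ and $a=\varepsilon_0/2$. Apply Theorems 3.2 and 3.3. □

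No relation between $M_n$ and $M_{n+1}$ is required, and the operators may depend on the iterates.

### 5.2 Alternating minimization under split equality constraints

Let $C_i\subset H_i$ be closed and convex, and let $h_i:H_i\to\mathbb R$ be convex, continuous and bounded below. Assume that

$$\Gamma=\{x\in C_1\times\dots\times C_r:Gx=0\}$$

is nonempty, and consider the minimization of $h(x)=\sum_ih_i(x_i)$ on $\Gamma$. For $i=1,\dots,r$ in turn, set

$$x_{i,n+1}=\operatorname*{argmin}_{y\in C_i}\Big\{\alpha_nh_i(y)+\frac12\Big\|\sum_{j<i}A_jx_{j,n+1}+A_iy+\sum_{j>i}A_jx_{j,n}\Big\|^2+\frac{\|y-x_{i,n}\|^2}{2\lambda_{i,n}}\Big\}. \tag{5.2}$$

For two variables and constant proximal parameters, this is the method of [9].

**Theorem 5.2** *Let $\varepsilon_0\le\lambda_{i,n}\le1/\varepsilon_0$ for some $\varepsilon_0>0$, and let $\{x_n\}$ be given by* (5.2).

(i) *If $H$ is finite-dimensional, $\Gamma$ is bounded and* (C1) *holds, then $\operatorname{dist}(x_n,\operatorname{argmin}_\Gamma h)\to0$.*

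(ii) *If every $h_i$ is strongly convex and* (C2) *holds, then $x_n$ converges strongly to the minimizer of $h$ on $\Gamma$.*

*Proof* Let $\Phi$ be $\frac12\|G\cdot\|^2$ plus the indicator function of $\prod C_i$, and let $D_n=\|x_{n+1}-x_n\|$. For $n\ge1$, comparison with $y=x_{i,n}$ in each subproblem gives (D1) with $a=\varepsilon_0/2$. The optimality conditions give (D2) with $b=\sqrt r(1/\varepsilon_0+\|G\|^2)$, as in Lemma 4.1. Apply Theorems 3.2(i) and 3.3. □
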